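# Crosstalk: A Subquadratic Algorithm For All Table-Structured Linear Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaleidoscope matrices compactly represent any linear map that has a small, shallow arithmetic circuit. We study the prior question: when does having few parameters force a map to have such a circuit? Many structured layers, including butterfly, Kronecker and Monarch matrices, compute each entry as a product of a few table lookups addressed by bits of the row and column indices. We prove that *every* $n\times n$ matrix of this form with $n^{2-\Omega(1)}$ parameters can be applied and differentiated in $n^{2-\Omega(1)}$ operations and logarithmic depth.

The main step is an analogue of Strassen's theorem at every tensor order: the $p$-operand generalization of matrix multiplication takes $O(N^{p+1-\delta_p})$ operations, with $\delta_p>0$, over any commutative ring. This refutes the uniform hyperclique hypothesis, solves Max-$r$-SAT in time $(2-\varepsilon_r)^n$ for every $r$, and improves the exponent of variable elimination at every treewidth $w\ge2$ for factors of arity at most $w$. We also treat tables with arbitrary addresses. Assuming local pseudorandom generators of polynomial stretch, this shows that near-optimal structured representations of real matrices cannot be learned in polynomial time.

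## 1 Introduction

A structured linear map promises two savings over a dense one: fewer parameters and faster multiplication. Dao et al. (2020) showed that a single differentiable family, the kaleidoscope matrices (K-matrices), nearly attains both for any map with a small circuit of low depth. Their theorem takes the circuit as given. The designer of a layer, however, usually starts from a pattern of parameter sharing and has to hope that a fast algorithm exists.

Many such patterns have a common form. Split the row index as $x=(x_1,x_2)$ and the column index as $y=(y_1,y_2)$, with each part in a range of size $N=\sqrt n$. Butterfly matrices and their Monarch generalization (Dao et al., 2022) have entries
$$M[x,y]=\theta_1[x_1,x_2,y_1]\,\theta_2[x_2,y_1,y_2].$$
We call a matrix a *table product* if its entries are products of a bounded number of lookups of this kind. One would like an algorithm for table products with three properties. (i) It should be *general*: any polynomial saving in parameters should give a polynomial saving in time. (ii) It should support *training*, by computing gradients at the same cost. (iii) It should be *shallow*, so that it fits in the kaleidoscope hierarchy.

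Even (i) has been conjectured to be impossible. The entrywise product of one Monarch matrix with the transpose of another is
$$M[x,y]=\theta_1[x_1,x_2,y_1]\,\theta_2[x_2,y_1,y_2]\,\theta_3[x_1,y_1,y_2]\,\theta_4[x_1,x_2,y_2].\tag{1}$$
This matrix has only $4n^{3/2}$ parameters. But the sum of its entries counts tetrahedra in a 3-uniform hypergraph. The *hyperclique hypothesis* (Lincoln et al., 2018), a standard assumption in fine-grained complexity, says that even detecting a tetrahedron takes time $N^{4-o(1)}=n^{2-o(1)}$.

We give an algorithm with all three properties, and so disprove the hypothesis. The algorithm adds together intermediate results that ought to be kept apart and then subtracts the resulting error, which we call *crosstalk*. A suitable choice of what to add makes the crosstalk cheap to compute. Section 2 presents this result, and Section 3 gives consequences for algorithms and for learning. Our savings in the exponent are very small, and we make no claim of practical speedup.

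## 2 A subquadratic algorithm for all table products

We recall the circuit model, define table products and the operation underlying them, and then state the main theorem.

### 2.1 Background: circuits, kaleidoscope matrices

**Circuits.** Our circuits have fan-in two, use the operations $+,-,\times$ and the constant $0$, and take several arrays (the *operands*) as input. A circuit is *set-multilinear* if each gate has a type, which is a set of operands, subject to the following rules. An input has the type of its own operand. Additions and subtractions join equal types. Multiplications join disjoint types and take their union. Fixing all operands but one turns a set-multilinear circuit into a linear circuit in the remaining operand, of no greater size or depth.

**Kaleidoscope matrices.** A butterfly matrix of size $2^\nu$ is a product of $\nu$ sparse factors, one for each bit of the index in order. Each factor connects only indices that agree outside its bit. The class $\mathcal{BB}^*$ consists of products of a butterfly matrix and a transposed butterfly matrix, and a K-matrix is an upper-left corner of a product of such matrices. We use two results of Dao et al. (2020, Theorems 1 and 2).

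- **(K1)** A matrix with a linear circuit of size $s$ and depth $d$ is a K-matrix with $O(ds\log s)$ parameters.
- **(K2)** Every permutation matrix of size $2^\nu$ lies in $\mathcal{BB}^*$, with factors that are themselves permutation matrices. This is the Beneš network.

Throughout, $H$ is the binary entropy function and $\widetilde O$ hides polylogarithmic factors. Implied constants may depend on fixed parameters, such as the number of operands.

### 2.2 Table products and the simplex product

**Definition 2.1.** Let $n=2^\nu$, and view $z=(x,y)$ as a string of $2\nu$ bits. A **table product** with $L$ tables is an $n\times n$ matrix
$$M_\theta[x,y]=\prod_{l=1}^L\theta_l[z_{S_l}],$$
where each $S_l$ is an arbitrary set of bit positions and $\theta_l$ is an array of $2^{|S_l|}$ parameters.

**Definition 2.2.** Let $p\ge2$, and let the indices $i_0,\dots,i_p$ range over sets of sizes $N_0,\dots,N_p$, called the **sides**. For $1\le l\le p$, let $A_l$ be an array indexed by all of these indices except $i_l$. The **simplex product of order $p$** is the array
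$$Y[i_1,\dots,i_p]=\sum_{i_0}\ \prod_{l=1}^pA_l[i_0,\dots,i_{l-1},i_{l+1},\dots,i_p].$$

For $p=2$ this is matrix multiplication. In general it is the hypermatrix product of Mesner and Bhattacharya (1990), also called the $p$-wise matrix product. When every side is $N$, the input and output have size $O(N^p)$, and direct evaluation takes $\Theta(N^{p+1})$ operations.

### 2.3 All table products with few parameters are fast

Our main result is that direct evaluation can be beaten at every order.

**Theorem 1.** *Let $\delta_2=1/6$, and let $\delta_p=\delta_{p-1}^2/1600$ for $p\ge3$. For each fixed $p\ge2$, the simplex product of order $p$ with all sides $N$ has a set-multilinear circuit of size $O(N^{p+1-\delta_p})$ and depth $O(\log N)$. The circuit is valid over every commutative ring and can be constructed deterministically in time $\widetilde O(N^{p+1-\delta_p})$.*

The proof (Appendix B) is an induction on $p$, starting from Strassen's algorithm. The idea is already visible for $p=3$, where we must compute
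$$Y_c[i,j]=\sum_a B_a[i,j]\,E_{ac}[j]\,W_{ac}[i].$$
Forming the matrix $B_aE_{ac}$ for every pair $(a,c)$ is too expensive. We therefore partition the pairs into groups and form only the sum over each group. Using that sum in place of the individual term introduces crosstalk $B_{a'}E_{a'c'}W_{ac}$ from every other member $(a',c')$ of the group.

We choose the groups so that the mixed pairs $(a',c)$ all lie in a polynomially small set $Z$ (Appendix C). The crosstalk then has more terms than the original problem, but they are concentrated on few pairs. For a fixed $(a',c)\in Z$, the factor $B_{a'}$ can be pulled out. What remains is a long sum of outer products $E_{a'c'}[j]\,W_{ac}[i]$, which is a matrix product. Fast matrix multiplication saves more on this sum than the extra terms cost.

Theorem 1 gives all three properties sought in the introduction.

**Theorem 2.** *Fix $L\ge1$ and $0<\alpha\le1$, and put $\delta=\alpha\,\delta_{L+1}/(L+2)$. Let $M_\theta$ be an $n\times n$ table product whose $L$ tables each have at most $n^{2-\alpha}$ entries. Then $M_\theta v$, $M_\theta^Tw$ and $\nabla_\theta(w^TM_\theta v)$ can be computed from $\theta,v,w$ in $O(n^{2-\delta})$ operations and depth $O(\log n)$. Moreover, $M_\theta$ is a K-matrix with $O(n^{2-\delta}\log^2n)$ parameters.*

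The algorithm needs no preprocessing of $\theta$, so the parameters may change at every training step. The proof is in Appendix D.

### 2.4 Extensions

**Linear addresses.** The conclusion also holds for entrywise products of Toeplitz, Hankel and strided Toeplitz matrices (Appendix D).

**Proposition 3.** *Fix nonzero integer linear forms $\lambda_1,\dots,\lambda_L$ in two variables. Given its tables, the $n\times n$ matrix $M[x,y]=\prod_l\theta_l[\lambda_l(x,y)]$ can be applied to a vector in $O(n^{2-\delta_{L+1}/(L+2)})$ operations.*

Each term of an arithmetic progression is a linear form in the first two terms. Hence, for every fixed $k$, the $k$-term progressions in a subset of $[n]$ can be counted in time $n^{2-\Omega(1)}$.

**Arbitrary addresses.** When the lookups follow no pattern, we can still compress them, provided that preprocessing of the parameters is free (Appendix E).

**Theorem 4.** *For all $t\ge1$ and $0<\alpha<1$ there is $\gamma>0$ with the following property. Let $F_1,\dots,F_m$ be monomials of degree at most $t$ in at most $m^{1-\alpha}$ variables. Then there are a vector $\phi$ of $O(m^{1-\gamma})$ polynomials over $\mathbb Q$ and constant rational matrices $B_1,\dots,B_m$ such that $F_c=\phi^TB_c\,\phi$ for every $c$.*

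## 3 Consequences

### 3.1 Beating exhaustive search

The hyperclique hypothesis asserts that, for $k>r\ge3$, finding a $k$-clique in an $r$-uniform hypergraph on $N$ vertices takes time $N^{k-o(1)}$. It fails for every such $k$ and $r$.

**Theorem 5.** *Fix integers $k>r\ge2$ and $w\ge2$. There are deterministic algorithms for the following tasks.*

1. *Count the $k$-cliques of an $r$-uniform hypergraph on $N$ vertices in time $\widetilde O(N^{k-\delta_r})$.*
2. *Given $m$ constraints of arity at most $r$ on $n$ Boolean variables, count for each $j$ the assignments that satisfy exactly $j$ constraints, in time $2^{(1-\delta_r/(r+1))n}\,\mathrm{poly}(n,m)$. In particular, this solves Max-$r$-SAT.*
3. *Sum a product of $m$ factors over all assignments to variables of domain size $N$, in $O(mN^{w+1-\delta_w})$ ring operations. Here each factor has arity at most $w$, and an elimination order of width $w$ is given.*

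The proof is in Appendix D. The savings tend to zero as $r$ grows, so the theorem is consistent with the Strong Exponential Time Hypothesis.

### 3.2 Structure that cannot be learned

K-matrices are differentiable, but this does not guarantee that a compact representation can be found when one exists. A *local generator of polynomial stretch* is a family of maps $G:\{\pm1\}^K\to\{\pm1\}^{m}$, with $m=\lceil K^{1+a}\rceil$ for a constant $a>0$, that has two properties. Each output depends on $O(1)$ inputs, and polynomial-size Boolean circuits cannot distinguish the output on a random seed from uniform with non-negligible advantage. The existence of such generators is a standard cryptographic assumption (Goldreich, 2000; Jain et al., 2021).

**Theorem 6.** *If a local generator of polynomial stretch exists, then the following hold for some $\delta>0$.*

1. *There is a distribution on $\{\pm1\}^{n\times n}$, computationally indistinguishable from uniform, that is supported on real K-matrices with $\widetilde O(n^{2-\delta})$ parameters.*
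2. *No randomized polynomial-time algorithm has the following guarantee. Given any sign matrix $M$ that is a K-matrix with $P$ parameters, it outputs with probability at least $2/3$ a rational linear circuit of size at most $Pn^{\delta/2}$ whose matrix $M'$ satisfies $\|M-M'\|_F\le\frac12\|M\|_F$.*

The learner may output any linear circuit, so the obstruction applies to every proposed universal representation. The proof is in Appendix F. This is our only conditional result.

## 4 Conclusion

For table products, a polynomial saving in parameters always yields a polynomial saving in the cost of inference and training, and hence a subquadratic kaleidoscope representation. The reason is that fast matrix multiplication extends to every tensor order once different parts of a computation may be contracted in different orders. We have not optimized the exponents: our proof gives $\delta_3=1/57600$. The true exponent of the order-3 simplex product remains open.

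## A Related Work

### A.1 Structured matrices

De Sa et al. (2018) give near-linear algorithms for matrices defined by recurrences or by low displacement rank. Dao et al. (2020) place all matrices with small shallow circuits in one differentiable family. Butterfly and Monarch matrices are fast because their tables can be contracted with the input one at a time, without creating a large intermediate array. No such order exists for (1).

### A.2 Hypercliques and constraint satisfaction

Williams (2005) used matrix multiplication to solve Max-2-CSP faster than exhaustive search. Williams (2007) proposed the higher-order product as a route to larger arities, and the reduction in Theorem 5(2) is his. For dense Max-3-SAT, the best earlier bound we know is $2^{n-n/\mathrm{polylog}\,n}$ (Alman et al., 2016). Bringmann and Slusallek (2021) showed that the hyperclique hypothesis would make the exponent $w+1$ optimal at each treewidth $w\ge3$.

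Two barriers supported the hypothesis. Lincoln et al. (2018) showed that the simplex product has full border rank for $p\ge3$, which excludes a direct analogue of Strassen's identity. Austrin et al. (2019) showed that no single tensor network gives a polynomial saving. Our circuit is outside both models, because it is a difference of two computations that multiply the operands in different orders. The matrix multiplication exponent has recently improved substantially (OpenAI, 2026), but we need only that it is below 3. We are not aware of an earlier polynomial saving for any $p\ge3$.

### A.3 Aggregation and cancellation

Aggregating products and subtracting cheap corrections goes back to work on matrix multiplication, notably Pan (1978). Sending a sum and cancelling its unwanted terms is also the principle of coded caching (Maddah-Ali and Niesen, 2014), which Shanmugam et al. (2017) connected to Ruzsa–Szemerédi graphs. Our partition in Appendix C is a variant of the constructions of Alon et al. (2012). Our contribution is to use such a partition to lower the order of a tensor contraction.

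Lemma E.1 uses interpolation on typical Hamming weights, as in Alman and Williams (2017). Shortening products of commuting involutions also plays a central role in recent Fourier circuits; see Ye (2026, Lemma 15.3) and the work of Alman credited there.

### A.4 Pseudorandom structured matrices

Vaikuntanathan and Zamir (2026) and Braverman and Newman (2025) construct pseudorandom matrices with fast multiplication over finite fields, assuming hardness of learning parity with noise. Over the reals, the former conjecture that Kac's walk gives such matrices; see also Pillai et al. (2026). Theorem 6 has a much smaller speedup than that conjecture predicts, but it rests on a standard assumption. Jain et al. (2021) use learning parity with noise over large fields to evaluate local generators with degree two in a short private seed. Theorem 4 is an unconditional statement of a similar form.

## B Simplex Products of Every Order

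This appendix proves Theorem 1. We use two lemmas, the first of which is proved in Appendix C.

**Lemma B.1 (Grouping).** *Let $Q=2^q$ and $h=\lfloor Q^{1/400}\rfloor$, and let $g$ be an integer with $1\le g\le h$. There are a partition of $\{0,1\}^q\times\{0,1\}^q$ into groups and a set $Z\subseteq\{0,1\}^q\times\{0,1\}^q$ such that:*

1. *there are $O(Q^2/g)$ groups, each of size at most $g$;*
2. *$|Z|\le Q^2/h$;*
3. *if $(a,c)$ and $(a',c')$ are distinct members of one group, then $(a',c)\in Z$.*

*Both can be constructed in time $\widetilde O(Q^2)$.*

**Lemma B.2 (Tiling).** *Suppose Theorem 1 holds for order $p$. For any integer $b\ge1$, the order-$p$ product with sides $N_0,\dots,N_p$ has a set-multilinear circuit of size*
$$O\Big(b^{-\delta_p}\prod_{l=0}^p\max(N_l,b)\Big)$$
*and depth $O(\log(2bN_0))$.*

*Proof.* Pad the arrays with zeros so that each side is a multiple of $b$. The new $l$-th side is at most $2\max(N_l,b)$. Cut the index set into cubes of side $b$. Each cube costs $O(b^{p+1-\delta_p})$ operations, plus $b^p$ additions to accumulate its outputs. Perform these additions in balanced trees. ∎

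*Proof of Theorem 1.* For $p=2$, use the algorithm of Strassen (1969). It is set-multilinear, works over every ring, has logarithmic depth, and has exponent $\log_27<3-1/6$.

Now let $p\ge3$, assume the theorem for all smaller orders, and write $\delta=\delta_{p-1}$. Note that $\delta\le1/6$. By padding, assume that $N=Q^2$ with $Q=2^q$. Apply Lemma B.1 with
$$h=\lfloor Q^{1/400}\rfloor,\qquad g=\lceil h^{\delta/2}\rceil .$$

**Notation.** Split the first and last indices as
$$i_0=(a,r),\qquad i_p=(c,s),\qquad a,c\in\{0,1\}^q,\quad r,s\in[Q],$$
and write $\mathbf i=(i_1,\dots,i_{p-1})$. The operand $A_p$ omits $i_p$, so we may write it as $B_a[r,\mathbf i]$. For $e=(a,c)$ and $1\le l\le p-1$, write $A_l$ as $E_l^e[r,s,\mathbf i]$, remembering that it does not depend on $i_l$. Put $W^e=\prod_{l=2}^{p-1}E_l^e$. This is only an abbreviation, and the circuit never forms $W^e$. Suppressing the arguments $r,s,\mathbf i$ on the right, the desired output is
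$$Y_c[s,\mathbf i]=\sum_a\sum_rB_a\,E_1^{(a,c)}\,W^{(a,c)}.$$

For $z=(a',c)\in Z$, let $\Lambda_z$ be the set of ordered pairs $(e',e)$ of distinct members of a common group such that $e'$ has first coordinate $a'$ and $e$ has second coordinate $c$. By Lemma B.1(3), every ordered pair of distinct members of a group belongs to exactly one $\Lambda_z$. Each $e$ has fewer than $g$ partners, so
$$\sum_{z\in Z}|\Lambda_z|\le Q^2g.\tag{2}$$

**The algorithm.** Compute the following arrays.

Step 1. For each group $R$,
$$X_R[r,s,\mathbf i]=\sum_{e'=(a',c')\in R}B_{a'}\,E_1^{e'}.$$

Step 2. For each group $R$ and each $e\in R$,
$$U_e[s,\mathbf i]=\sum_rX_R\,W^e.$$

Step 3. For each $z\in Z$,
$$C_z[r,s,\mathbf i]=\sum_{(e',e)\in\Lambda_z}E_1^{e'}\,W^e.$$

Step 4. For each $c$, output
$$\sum_aU_{(a,c)}\ -\sum_{a':\,(a',c)\in Z}\ \sum_rB_{a'}\,C_{(a',c)}.$$

**Correctness.** Substitute Step 1 into Step 2 and separate the term $e'=e$. For $e=(a,c)\in R$ this gives
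$$U_e=\sum_rB_aE_1^eW^e+\sum_{\substack{e'=(a',c')\in R\\ e'\ne e}}\ \sum_rB_{a'}E_1^{e'}W^e.$$
Now fix $c$ and sum over $a$. The first terms add up to $Y_c$. The remaining terms run over all pairs $(e',e)$ of distinct members of a group in which $e$ has second coordinate $c$. Collect them according to the first coordinate $a'$ of $e'$. The pairs with a given $a'$ form the set $\Lambda_{(a',c)}$, and their total is $\sum_rB_{a'}C_{(a',c)}$. These are exactly the quantities subtracted in Step 4.

**Cost.** Let $V=N^{p+1}=Q^4N^{p-1}$.

*Step 1.* Fix $R$, $r$ and $i_2,\dots,i_{p-1}$. The remaining indices are $e'\in R$, which is summed, together with $s$ and $i_1$. The operand $B$ omits $s$, and $E_1$ omits $i_1$. This is therefore a product of order 2 with sides $|R|,Q,N$. By Lemma B.2 with $b=g$, the total cost is
$$O\Big(\frac{Q^2}{g}\cdot Q\,N^{p-2}\Big)\cdot O\big(g^{-1/6}\cdot gQN\big)=O(Vg^{-1/6}).$$

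*Step 2.* Fix $R$, $s$ and $i_1$. The remaining indices are $r$, which is summed, together with $e\in R$ and $i_2,\dots,i_{p-1}$. The operand $X_R$ omits $e$, and $E_l$ omits $i_l$ for $2\le l\le p-1$. This is a product of order $p-1$ with sides $Q,|R|,N,\dots,N$. By Lemma B.2 with $b=g$, the total cost is
$$O\Big(\frac{Q^2}{g}\cdot QN\Big)\cdot O\big(g^{-\delta}\cdot Q\,g\,N^{p-2}\big)=O(Vg^{-\delta}).$$

*Step 3.* Fix $z$, $r$ and $s$. If $\Lambda_z$ is empty, the result is zero. Otherwise regard $(e',e)\in\Lambda_z$ as a single summed index. The other indices are $i_1,\dots,i_{p-1}$. The operands are $E_1^{e'},E_2^e,\dots,E_{p-1}^e$, and the $l$-th of them omits $i_l$. This is a product of order $p-1$ with sides $|\Lambda_z|,N,\dots,N$. By Lemma B.2 with the larger tile size $b=h$, the total cost is
$$O\Big(Q^2\,h^{-\delta}N^{p-1}\sum_{z\in Z}\big(|\Lambda_z|+h\big)\Big)=O(Vgh^{-\delta}).$$
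Here we used (2) and $|Z|h\le Q^2$.

*Step 4.* Direct evaluation takes $O(Q^3N^{p-1}+|Z|Q^2N^{p-1})=O(V/h)$ operations.

Since $h^{\delta/2}\le g\le2h^{\delta/2}$ and $\delta\le1/6$, each of the four costs is $O(Vh^{-\delta^2/2})$. Since $h\ge N^{1/800}/2$, their sum is $O(N^{p+1-\delta^2/1600})$, as required.

**Form of the circuit.** In every recursive call, and in the products of Step 4, the operands have disjoint types. Hence the circuit is set-multilinear. Each step has depth $O(\log N)$. The groups and the lists $\Lambda_z$ take time $\widetilde O(Q^2g)$ to build. Wiring the inputs of a recursive call takes time nearly linear in their number, and that number is bounded by the size allowed for the call. Thus the construction takes time $\widetilde O(N^{p+1-\delta_p})$. ∎

## C Groups with Concentrated Crosstalk

*Proof of Lemma B.1.* Write $\operatorname{dist}$ for Hamming distance. Greedily color $\{0,1\}^q$ so that distinct strings at distance at most $q/16$ receive different colors, and call the coloring $\chi$. The number of colors is at most the volume of a Hamming ball of radius $q/16$, which is at most $2^{H(1/16)q}\le Q^{0.34}$.

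Define
$$Z=\{(a,c):\operatorname{dist}(a,c)\le15q/32\},$$
and call a pair *far* if $\operatorname{dist}(a,c)>17q/32$. By Hoeffding's inequality, both $|Z|$ and the number of far pairs are at most
$$Q^2e^{-q/512}\le Q^{2-1/400}\le Q^2/h.$$
This proves part 2.

Put each far pair in a class by itself. Classify every other pair $(a,c)$ by the value of $(a+c,\chi(a))$, where the sum is taken in $\{0,1,2\}^q$. The number of classes is at most
$$Q^2/h+3^qQ^{0.34}\le Q^2/h+Q^{1.93}\le2Q^2/h.$$
Cut each class into groups of size $g$ and at most one smaller group. This gives at most $Q^2/g+2Q^2/h\le3Q^2/g$ groups, proving part 1.

Finally, let $(a,c)$ and $(a',c')$ be distinct members of a group. Neither is far, and $a+c=a'+c'$. It follows that $a\ne a'$. As $\chi(a)=\chi(a')$, we have $\operatorname{dist}(a,a')>q/16$. At any coordinate with $a_j\ne a'_j$, the equation $a_j+c_j=a'_j+c'_j$ forces $c_j=a'_j$. Therefore
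$$\operatorname{dist}(a',c)=\operatorname{dist}(a,c)-\operatorname{dist}(a,a')<\frac{17q}{32}-\frac{q}{16}=\frac{15q}{32},$$
which proves part 3. Computing the coloring and sorting the pairs by class take time $\widetilde O(Q^2)$. ∎

## D Reductions to the Simplex Product

### D.1 Table products

We first handle an arbitrary contraction.

**Lemma D.1.** *Fix $p\ge2$. Let $S_0,\dots,S_p\subseteq[\kappa]$ each have size at most $\kappa-\rho$, where $\rho\ge0$. For $z\in\{0,1\}^\kappa$, the contraction*
$$Y[z_{S_0}]=\sum_{z_{[\kappa]\setminus S_0}}\ \prod_{l=1}^pA_l[z_{S_l}]$$
*has a set-multilinear circuit of size $O(2^{\kappa-\rho\delta_p/(p+1)})$ and depth $O(\kappa)$.*

*Proof.* Let $j=\lfloor\rho/(p+1)\rfloor$ and $b=2^j$. Each $S_l$ omits at least $(p+1)j$ positions. We can therefore greedily choose pairwise disjoint sets $T_l\subseteq[\kappa]\setminus S_l$ of size $j$, for $0\le l\le p$.

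Fix all bits outside $\bigcup_lT_l$ and put $i_l=z_{T_l}$. The operand $A_l$ omits $i_l$, and $i_0$ is summed. So summing over $i_0$ is a simplex product of side $b$. Compute it by Theorem 1, and add each of its $b^p$ results to the appropriate entry of $Y$, using balanced trees. There are $2^\kappa/b^{p+1}$ choices of the fixed bits, so the total size is $O(2^\kappa b^{-\delta_p})$. ∎

*Proof of Theorem 2.* Consider the $L+2$ arrays $w,v,\theta_1,\dots,\theta_L$ in
$$w^TM_\theta v=\sum_{x,y}w[x]\,v[y]\prod_l\theta_l[z_{S_l}].$$
Each omits at least $\alpha\nu$ of the $2\nu$ bits. The quantities we want are the gradients of this expression with respect to the individual arrays, and each gradient is a contraction of the other $L+1$ arrays. Apply Lemma D.1 with $p=L+1$, $\kappa=2\nu$ and $\rho=\alpha\nu$.

Fixing $\theta$ in the circuit for $M_\theta v$ gives a linear circuit of size $O(n^{2-\delta})$ and depth $O(\log n)$. The last claim now follows from (K1). ∎

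### D.2 Linear addresses

*Proof of Proposition 3.* Let $p=L+1$, $\lambda_0(x,y)=x$, $\lambda_p(x,y)=y$ and $\theta_p=v$. Extend all tables by zero to $\mathbb Z$. For each $0\le l\le p$, choose a primitive integer vector $u_l$ with $\lambda_l(u_l)=0$, and complete it to a basis $u_l,u_l'$ of $\mathbb Z^2$.

Let $b=\lceil n^{1/(p+1)}\rceil$. For each $l$, the vectors $iu_l+i'u_l'$ with $0\le i,i'<b$ form a complete system of residues modulo $b\mathbb Z^2$. By repeated division, every point of $\mathbb Z^2$ has a unique expression
$$(x,y)=\sum_{l=0}^pb^l(i_lu_l+i_l'u_l')+b^{p+1}\zeta,\qquad0\le i_l,i_l'<b,\quad\zeta\in\mathbb Z^2.$$
Only $O(1)$ values of $\zeta$ occur for points of $[n]^2$.

Fix one such $\zeta$ and all the $i_l'$. Then $\lambda_l(x,y)$ does not depend on $i_l$. Hence the sum over $i_0$ of $\prod_{l=1}^p\theta_l[\lambda_l(x,y)]$ is a simplex product of side $b$. Each of its results belongs to a single row $x$, because $x$ does not depend on $i_0$. Add the result to that output, or discard it if $x\notin[n]$. Points with $y\notin[n]$ contribute zero. There are $O(b^{p+1})$ products, so the total cost is $O(b^{2(p+1)-\delta_p})=O(n^{2-\delta_p/(p+1)})$. ∎

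### D.3 Counting problems

*Proof of Theorem 5.*

(1) We count ordered cliques and divide by $k!$. The indicator that a $k$-tuple of vertices is a clique is a product of $\binom kr$ edge indicators, each taken to be zero on repeated vertices. Enumerate the last $k-r-1$ vertices, and call the others $i_0,\dots,i_r$. Assign each edge indicator to an index $i_l$ that it omits, and multiply those assigned to $i_l$ into an array $A_l$. This takes $O(N^r)$ operations.

Let $Y$ be the simplex product of $A_1,\dots,A_r$. The number of cliques extending the enumerated vertices is the inner product of $Y$ with $A_0$. We work modulo $N^k+1$, so that all numbers have $O(\log N)$ bits and the count is recovered exactly.

(2) Add at most $r$ dummy variables so that $r+1$ divides $n$; this multiplies every count by a known power of two. Split the variables into $r+1$ equal blocks. Let $i_l$ range over the $N=2^{n/(r+1)}$ assignments to block $l$. Assign each constraint to a block that it does not touch.

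Work in the ring $(\mathbb Z/2^{n+1}\mathbb Z)[\xi]/(\xi^{m+1})$. Let $A_l=\xi^{\,j_l}$, where $j_l$ is the number of satisfied constraints among those assigned to block $l$. The array $A_l$ omits $i_l$. As in (1), we compute $\sum_{i_0,\dots,i_r}\prod_{l=0}^rA_l$ in $O(N^{r+1-\delta_r})$ ring operations, each taking time $\mathrm{poly}(n,m)$. The coefficient of $\xi^j$ is the required count.

(3) We may assume that every variable occurs in a factor, so there are $O(m)$ variables. Eliminating a variable $i_0$ replaces the factors containing it by the sum over $i_0$ of their product. Together these factors involve at most $w+1$ variables. The new factor therefore again has arity at most $w$.

If at most $w$ variables are involved, perform the step directly. Otherwise, call the variables $i_0,\dots,i_w$. Each participating factor omits some $i_l$ with $l\ge1$. Multiply the factors into arrays $A_1,\dots,A_w$ accordingly, at cost $O(N^w)$ per factor, and apply Theorem 1. The whole computation has $O(m)$ steps and $O(m)$ factors. ∎

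## E Tables with Arbitrary Addresses

This appendix proves Theorem 4. We compute the monomials by routing partial products to the places where their next variables are stored. The following lemma shows that each routing step is a short move, up to an error of low rank.

**Lemma E.1.** *Let $Q=2^q$, and let $\Pi$ be the permutation matrix of the map $(a,c)\mapsto(c,a)$ on $\{0,1\}^q\times\{0,1\}^q$. For every $\varepsilon>0$ there is a rational matrix $S$ such that $\operatorname{rank}(\Pi-S)\le2Q^{2-\varepsilon^2/2}$, and $S[(a',c'),(a,c)]=0$ whenever $\operatorname{dist}(a,a')>\varepsilon q$.*

*Proof.* Let $V_j$ exchange the bits $a_j$ and $c_j$. These matrices act on different tensor factors of dimension four, with eigenvalues $1,1,1,-1$ on each factor. Put $J=\sum_j(I-V_j)/2$. In a common eigenbasis, a uniformly random eigenvalue of $J$ has distribution $\mathrm{Bin}(q,1/4)$. The matrix $\Pi=\prod_jV_j$ acts as $(-1)^\lambda$ on the $\lambda$-eigenspace of $J$.

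Choose a rational polynomial $f$ of degree at most $\varepsilon q$ with $f(\lambda)=(-1)^\lambda$ for all integers $\lambda$ within $\varepsilon q/2$ of $q/4$. Set $S=f(J)$. By Hoeffding's inequality, $\Pi-S$ has rank at most $2e^{-\varepsilon^2q/2}Q^2\le2Q^{2-\varepsilon^2/2}$. Also, $S$ is a linear combination of products of at most $\varepsilon q$ of the $V_j$, which gives the claim about its support. ∎

*Proof of Theorem 4.* Introduce one more variable, later set to $1$, so that each monomial is an ordered product of exactly $t$ variables. There are now $K\le2m^{1-\alpha}$ variables. Let $d=\lceil1/\alpha\rceil$, and let $Q=2^q$ be the least power of two with $Q^{d+1}\ge16m$. Then
$$Q^{d+1}=\Theta(m),\qquad Q^d\ge4m^{1-\alpha},\qquad m/Q+K\le Q^d.$$

**Routing.** Consider the state space $[Q]^d\times[Q]$, identifying $[Q]$ with $\{0,1\}^q$. Call the first $d$ coordinates of a state its *site* and the last its *slot*. For each $l\le t$, choose an injection $\iota_l$ from $[m]$ to the states such that monomials placed at the same site have the same $l$-th variable. This is possible because a variable used $u$ times needs $\lceil u/Q\rceil$ sites, for a total of at most $m/Q+K$.

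Let $D_l$ be the diagonal matrix that multiplies each site by its variable, and unused sites by $1$. Let $P_l$ be a permutation matrix taking $\iota_l(c)$ to $\iota_{l+1}(c)$ for all $c$. Then $F_c$ is the entry at $\iota_t(c)$ of
$$D_tP_{t-1}D_{t-1}\cdots P_1D_1\mathbf 1.$$

Apply (K2) to each $P_l$, and multiply its factors together in runs of $q$. This writes $P_l$ as a product of $2(d+1)$ permutations, each changing only one coordinate of the state. Let $\Pi_j$ exchange site coordinate $j$ with the slot. A permutation changing only coordinate $j$ equals $\Pi_jP'\Pi_j$, where $P'$ preserves sites. The vector above is therefore $O_T\cdots O_1\mathbf1$, with $T\le T_0=7t(d+1)$. Each $O_\tau$ is some $D_l$, a site-preserving permutation, or some $\Pi_j$.

**Separating short moves from low rank.** Choose $0<\varepsilon<1/2$ with $T_0H(\varepsilon)\le1/2$. If $O_\tau=\Pi_j$, let $\widetilde O_\tau$ act as the matrix $S$ of Lemma E.1 on coordinate $j$ and the slot, and as the identity elsewhere. Otherwise let $\widetilde O_\tau=O_\tau$. In both cases
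$$O_\tau-\widetilde O_\tau=L_\tau R_\tau$$
for constant rational matrices with inner dimension at most $2Q^{d+1-\varepsilon^2/2}$.

Put $u_\tau=O_\tau\cdots O_1\mathbf1$ and $\Gamma_\tau=\widetilde O_T\cdots\widetilde O_{\tau+1}$, with $u_0=\mathbf1$ and $\Gamma_T=I$. Telescoping the quantities $\Gamma_\tau u_\tau$ gives
$$u_T=\Gamma_0\mathbf1+\sum_{\tau=1}^T\Gamma_\tau L_\tau\,(R_\tau u_{\tau-1}).\tag{3}$$

Each entry of $\Gamma_\tau$ is a sum over paths through the state space. A path contributes a constant times a monomial, and that monomial is determined by its sequence of sites. At each step there are at most $2^{H(\varepsilon)q}$ choices for the next site. Thus all entries of $\Gamma_\tau$ lie in the span of one set of at most
$$Q^d\,2^{H(\varepsilon)qT_0}\le Q^{d+1/2}$$
monomials.

Let $\phi$ list the constant $1$, these monomials for every $\tau$, and the entries of every $R_\tau u_{\tau-1}$. Its length is $O(Q^{d+1-\varepsilon^2/2})=O(m^{1-\gamma})$, where $\gamma=\varepsilon^2/(2d+2)$. By (3), every entry of $u_T$ is a quadratic form in $\phi$ with constant rational coefficients. ∎

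## F Pseudorandom Kaleidoscope Matrices

This appendix proves Theorem 6. We use two classical results.

- **Rectangular multiplication** (Lotti and Romani, 1983). For every $\eta>0$ there is an integer $C$ such that a $\sigma\times\sigma$ matrix and a $\sigma\times\sigma^C$ matrix can be multiplied by a bilinear algorithm over $\mathbb Q$ with $O(\sigma^{C+1+\eta})$ operations. Recursing on a fixed bilinear identity gives depth $O(\log\sigma)$.
- **Sign patterns** (Warren, 1968; Pollack and Roy, 1993). For $u\ge\ell$, a list of $u$ real polynomials of degree at most $D$ in $\ell$ variables takes at most $O(Du/\ell)^\ell$ sign patterns in $\{-,0,+\}^u$.

*Proof of Theorem 6.*

(1) Let $G:\{\pm1\}^K\to\{\pm1\}^m$ be the generator, with each output depending on at most $t$ inputs. Each output is a rational combination of at most $2^t$ monomials of degree at most $t$. Applying Theorem 4 to the list of these monomials gives
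$$G(s)_c=\phi(s)^TB_c\,\phi(s),$$
where $\phi$ has length $\sigma=O(m^{1-\gamma})$. Take $C$ from the rectangular multiplication bound with $\eta=\gamma$. Set $K=\lfloor n^\beta\rfloor$, with $\beta>0$ small enough that $\sigma^C\le n$ and $m\sigma^2\le n$ for large $n$.

Divide the columns into $\lceil n/m\rceil$ blocks of width $m$, truncating the last block. Fill each row of each block with the output of $G$ on an independent seed. The number of seeds is polynomial in $K$, so a hybrid argument shows that the resulting matrix is indistinguishable from uniform.

Consider one block, with seeds $s_1,\dots,s_n$ and input $v\in\mathbb R^m$. Its $j$-th output is
$$\phi(s_j)^TB(v)\,\phi(s_j),\qquad B(v)=\sum_cv_cB_c.$$
Let $\Phi$ be the constant $\sigma\times n$ matrix with columns $\phi(s_j)$. We form $B(v)$ in $O(m\sigma^2)=O(n)$ operations. We then form $B(v)\Phi$, taking $\sigma^C$ columns at a time, in $O(n\sigma^{1+\gamma})$ operations. The final inner products take $O(n\sigma)$ operations.

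Every step is linear in $v$, and $\sigma^{1+\gamma}=O(m^{1-\gamma^2})$. Summing over the blocks gives a linear circuit of depth $O(\log n)$ and size
$$O(n^2m^{-\gamma^2})=O(n^{2-\delta}),\qquad\delta=\beta\gamma^2.$$
Now apply (K1).

(2) Suppose such a learner exists, and let $s=\lfloor n^{2-\delta/3}\rfloor$. Given a sign matrix $M$, run the learner for its allotted time. Accept if it returns a circuit of size at most $s$ with $\|M-M'\|_F\le n/2$. This test takes polynomial time. For large $n$, it accepts the distribution from (1) with probability at least $2/3$.

There are $2^{O(s\log n)}$ circuit graphs of size at most $s$. For each graph, the $n^2$ entries of $M'$ are polynomials of degree at most $s$ in at most $2s$ weights. Hence all these circuits together produce $2^{O(s\log n)}=2^{o(n^2)}$ sign patterns.

If $\|M-M'\|_F\le n/2$, then the sign pattern of $M'$ differs from $M$ in at most $n^2/4$ positions. For a fixed pattern and a uniform $M$, this has probability at most $e^{-n^2/8}$. By a union bound, the test accepts a uniform matrix with probability $o(1)$. This contradicts the indistinguishability in (1). ∎
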